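# Approximate strong vector equilibria with a dimension-free number of points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector equilibrium problem with convex data need not have a strong solution. We ask how many points are needed so that, against each alternative, all but a fraction $\delta$ of the criteria are satisfied up to $\varepsilon$ by one of the points. The feasible set is a fixed compact convex subset of the unit ball of a Banach space, and the criteria are quasi-convex and 1-Lipschitz in the alternative. A bound depending only on $\varepsilon$, $\delta$ and the space exists for all $\varepsilon,\delta$ if and only if the space is B-convex. For small $\varepsilon$ and $\delta$, the optimal number in infinite-dimensional Hilbert space is $\delta^{-\Theta(1/\varepsilon)}$. In infinite-dimensional $L^p$, $1<p<\infty$, the exponent is the same up to a logarithmic factor. In dimension $d$, $(d/\varepsilon\delta)^{O(\sqrt d)}$ points suffice, and $\sqrt d$ cannot be replaced by a smaller power of $d$. The same bounds hold for approximate weak nets for convex sets.

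**Key words.** Vector equilibrium problem, strong solution, multivalued mapping, B-convex space, weak net

## 1 Introduction

Let $Z$ be a real locally convex space ordered by a closed convex pointed cone $P$, and suppose that the polar cone $P^*$ has a weak* compact convex base $B$. Let $X\ne\{0\}$ be a real Banach space, $U$ and $U^*$ the closed unit balls of $X$ and $X^*$, and $K\subset U$ a nonempty compact convex set. Given $\varphi:K\times K\to Z$ with $\varphi(x,x)\ge0$, a strong solution is a point $\bar x\in K$ such that

$$\text{(VEP)}\qquad \varphi(\bar x,u)\ge0\quad\forall u\in K.$$

Thus $\bar x$ must satisfy all the scalar criteria $\varphi_\omega=\langle\omega,\varphi\rangle$, $\omega\in B$, at once.

Fu (2000) obtained strong solutions of this problem, and of its quasi-equilibrium and multivalued versions, for properly quasi-convex data. Later results keep a hypothesis of this kind (Hou, Gong and Yang (2010)) or impose concavity and regularity conditions in the first variable (Uderzo (2022)). Ordinary convexity is not enough: $\varphi(x,u)=(u-x,x-u)$ has no strong solution on $[0,1]$ for $P=\mathbb R^2_+$. We determine how much of the existence theorem survives under ordinary convexity when one point is replaced by several. Throughout, $0<\varepsilon,\delta\le1/2$.

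**Definition 1.** An *admissible problem* consists of a set $K$ as above, a probability space $(\Omega,\mu)$, and functions $\varphi_\omega:K\times K\to\mathbb R$, measurable in $\omega$, such that for all $\omega$ and $x$

(i) $\varphi_\omega(x,x)\ge0$;

(ii) $\varphi_\omega(x,\cdot)$ is quasi-convex and 1-Lipschitz.

A nonempty finite set $Q\subset K$ is an *$(\varepsilon,\delta)$-strong solution* if

$$\mu\{\omega:\max_{x\in Q}\varphi_\omega(x,u)<-\varepsilon\}\le\delta\quad\forall u\in K.$$

Let $k_X(\varepsilon,\delta)\le\infty$ be the least $k$ such that every admissible problem has such a solution with at most $k$ points.

For (VEP) take $\Omega=B$ with any Borel probability measure. The criteria are quasi-convex if $\varphi(x,\cdot)$ is either $P$-convex or properly quasi-convex. If $\mu$ has full support, the limiting case $|Q|=1$, $\varepsilon=\delta=0$ is (VEP) itself. The exceptional criteria may depend on $u$, and no continuity in $x$ is assumed.

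**Definition 2.** Let $w_X(\varepsilon,\delta)\le\infty$ be the least $k$ with the following property. For every finitely supported probability measure $\sigma$ on $U$ there is $Q\subset U$, $|Q|\le k$, such that every convex set $W$ with $\sigma(W)\ge\delta$ is within distance $\varepsilon$ of a point of $Q$. We call $Q$ an *approximate weak net*.

We prove that $k_X$ and $w_X$ are finite for all $\varepsilon,\delta$ exactly when $X$ is B-convex. In infinite-dimensional Hilbert space their logarithms have the exact order $\varepsilon^{-1}\log(1/\delta)$ for small $\varepsilon,\delta$. In $L^p$, $1<p<\infty$, the upper bound loses a factor $\log(1/\varepsilon\delta)$. In every $d$-dimensional space both numbers are at most $(d/\varepsilon\delta)^{C\sqrt d}$, although $U$ can require $\varepsilon^{-d}$ balls of radius $\varepsilon$ to cover it.

Solutions of this type come from voting theory. In dimension $d$, Greenberg (1979) finds one point that satisfies, against each alternative, a fraction $1/(d+1)$ of the voters with continuous convex preferences. For transitive preferences $O(1/\delta)$ points suffice (Jiang, Munagala and Wang (2020); Charikar et al. (2024)). Those arguments use transitivity, and Section 3 shows that their conclusion fails for variational inequalities.

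The closest earlier bounds concern $w_X$. Adiprasito, Bárány, Mustafa and Terpai (2020) obtained $\log w_X=O(\varepsilon^{-2}\log(1/\varepsilon\delta))$ in Euclidean spaces. Ivanov (2021) obtained the exponent $p/(p-1)$ in place of $2$ for spaces of type $p$. We lower both exponents, and in the Euclidean case we reach the optimal one.

We now collect the tools. Let $r_1,r_2,\dots$ be independent random signs, write $a_+=\max\{a,0\}$, and put

$$\alpha_X(n)=\sup_{x_1,\dots,x_n\in U}\frac1n\Big(\mathbb E\Big\|\sum_i r_ix_i\Big\|^2\Big)^{1/2}.$$

Always $\alpha_X(n)\ge n^{-1/2}$, with equality in Hilbert space. If $X$ has type $p$, then $\alpha_X(n)\le Tn^{1/p-1}$ for a constant $T$. If $\dim X=d$, John's theorem gives $\alpha_X(n)\le\sqrt{d/n}$. The space $X$ is *B-convex* if it does not contain the spaces $\ell_1^d$ uniformly.

**Lemma 1** (Giesy, Pisier; see Diestel, Jarchow and Tonge (1995), Chapter 13). *If $X$ is B-convex, then $X$ and $X^*$ have types greater than 1. Otherwise, for every $d$ there are $e_1,\dots,e_d\in U$ with $\|\sum a_ie_i\|\ge\frac12\sum|a_i|$ for all real $a_i$.*

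**Lemma 2** (Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12). *Let $(y_i,b_i,c_i)$, $1\le i\le n$, be independent, identically distributed and finitely valued, with $y_i\in U$, $|b_i|\le2$, $c_i\in\{0,1\}$. Put $g_i(v,t)=c_i(\langle v,y_i\rangle+b_i+t)_+$. Then*

(i) $\big(\mathbb E\|\frac1n\sum y_i-\mathbb Ey_1\|^2\big)^{1/2}\le2\alpha_X(n)$;

(ii) $\mathbb E\sup_{v\in U^*,\,|t|\le2}\big|\frac1n\sum g_i(v,t)-\mathbb Eg_1(v,t)\big|\le20\alpha_X(n)$.

Indeed, symmetrization gives (i), and symmetrization followed by contraction bounds the left side of (ii) by $4(\alpha_X(n)+4n^{-1/2})$.

**Lemma 3** (Fan (1972)). *Let $L$ be a nonempty compact convex set and $\psi:L\times L\to\mathbb R$ continuous, affine in the second variable, with $\psi(x,x)\ge a$ for all $x$. Then some $x\in L$ satisfies $\psi(x,y)\ge a$ for all $y\in L$.*

All our upper bounds pass through one quantity.

**Definition 3.** A *$\delta$-configuration* consists of a finite probability space $(\Omega,\mu)$, a probability measure $\sigma$ on a finite set $Y\subset U$, a set $E\subset\Omega\times Y$ with $(\mu\times\sigma)(E)\ge\delta$, and arbitrary functionals $V_\omega(x)\in U^*$ for $\omega\in\Omega$, $x\in\operatorname{co}Y$. Put

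$$H(x)=\int_E\big(\langle V_\omega(x),y-x\rangle+\varepsilon\big)_+\,d\mu(\omega)\,d\sigma(y).$$

Let $h_X(\varepsilon,\delta)$ be the infimum of $\sup_xH(x)$ over all $\delta$-configurations.

The integrand is at most 3, and $h_X$ is nondecreasing in both arguments. The next proof combines minimax and sampling, a familiar route from fractional to finite transversals (compare Alon and Kleitman (1992)).

**Lemma 4.** *Suppose that $\alpha_X(n),\alpha_{X^*}(n)\le Tn^{-s}$ for all $n$, where $T\ge1$ and $0<s\le1/2$. If $h=h_X(\varepsilon/4,\delta/4)>0$, then, with an absolute constant $C$,*

$$k_X(\varepsilon,\delta),\ w_X(\varepsilon,\delta)\le\Big(\frac{CT}{\varepsilon\delta h}\Big)^{2/s}.$$

*Proof.* 1) Linearization.

Take an admissible problem, put $\eta=\varepsilon/4$, and let $Y\subset K$ be a finite $\eta$-net. For $x\in K$ let $\hat x$ be a nearest point of $Y$. For $z\in Y$ put

$$P_\omega(z)=\{u\in Y:\varphi_\omega(z,u)<-3\eta\}.$$

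Identifying criteria with the same family $(P_\omega(z))_{z\in Y}$, we may take $\Omega$ finite. By (i) and (ii) of Definition 1, $\operatorname{co}P_\omega(z)$ is at distance more than $3\eta$ from $z$. Choose $V_\omega(z)\in U^*$ with $\langle V_\omega(z),u-z\rangle\le-3\eta$ on $P_\omega(z)$, and put $V_\omega(x)=V_\omega(\hat x)$.

If $\varphi_\omega(\hat x,u)<-\varepsilon$, then $\hat u\in P_\omega(\hat x)$, so $\langle V_\omega(x),\hat u-x\rangle\le-2\eta$. It therefore suffices to find $x_1,\dots,x_M\in K$ such that

$$\mu\{\omega:\max_i\langle V_\omega(x_i),u-x_i\rangle\le-2\eta\}\le\delta\quad\forall u\in Y.\tag{1}$$

Then $\{\hat x_1,\dots,\hat x_M\}$ is an $(\varepsilon,\delta)$-strong solution.

2) The bound for $k_X$.

Say that $x$ covers $(\omega,u)$ if $\langle V_\omega(x),u-x\rangle>-\eta$. Let $\sigma$ be a probability measure on $Y$. In any set of pairs of measure at least $\delta/4$, some point covers measure at least $h/4$, by Definition 3. Hence $k_0=\lceil4/h\rceil\le7/h$ points leave measure at most $\delta/4$ uncovered.

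There are only finitely many covering patterns. By the minimax theorem there is a finitely valued random $k_0$-tuple such that, for every $u\in Y$, the expected measure of $\{\omega:(\omega,u)\text{ is uncovered}\}$ is at most $\delta/4$. So, for each $u$ and all $\omega$ outside a set of measure $\delta/2$, the pair $(\omega,u)$ is covered with probability at least $1/2$.

Let $\nu$ be the law of a uniformly chosen member of the tuple, and put $g_{\omega,u}(x)=(\langle V_\omega(x),u-x\rangle+2\eta)_+$. For the pairs just described,

$$\int g_{\omega,u}\,d\nu\ge\frac{\eta}{2k_0}.\tag{2}$$

Draw $x_1,\dots,x_M$ independently from $\nu$, where $M=\lceil(2240T/\varepsilon\delta h)^{1/s}\rceil$. Lemma 2(ii), applied in $X^*$, gives for every $\omega$

$$\mathbb E\max_{u\in Y}\Big|\frac1M\sum_ig_{\omega,u}(x_i)-\int g_{\omega,u}\,d\nu\Big|\le20\alpha_{X^*}(M)\le\frac\delta2\cdot\frac\eta{2k_0}.$$

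By Markov's inequality we can fix a sample for which this maximum is less than $\eta/(2k_0)$ for all $\omega$ outside a set of measure $\delta/2$. Together with (2), this proves (1).

3) The bound for $w_X$.

Let $\sigma$ have finite support $Y\subset U$. For $A\subset Y$, $v\in U^*$, $|t|\le2$ and $x\in U$ put

$$G_A(v,t)=\int_A(\langle v,y\rangle+t)_+\,d\sigma,\qquad g_A(x)=\min_{v\in U^*}G_A(v,\varepsilon-\langle v,x\rangle).$$

By separation, $g_A(x)>0$ implies $\operatorname{dist}(x,\operatorname{co}A)\le\varepsilon$. Let $\mathcal N$ be a maximal family of sets of measure at least $\delta$ whose functions $G_A$ are pairwise at uniform distance at least $h/4$.

Draw $M'=\lceil(320T/h)^{1/s}\rceil$ independent points $y_i$ from $\sigma$. By Lemma 2(ii), each $G_A$ is at uniform distance less than $h/8$ from its empirical version with probability at least $1/2$. For some sample this holds for at least half of $\mathcal N$. The empirical version depends only on $\{i:y_i\in A\}$, so $|\mathcal N|\le2^{M'+1}$.

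Give any nonempty subfamily of $\mathcal N$ the uniform measure, put $E=\{(A,y):y\in A\}$, and let $V_A(x)$ attain the minimum defining $g_A(x)$. By Definition 3, the average of $g_A(x)$ exceeds $3h/4$ for some $x$. Thus $g_A(x)\ge h/4$ for a fraction at least $h/6$ of the subfamily. Repeating this, we obtain $\lceil6(M'+1)/h\rceil$ points such that every $A\in\mathcal N$ has $g_A\ge h/4$ at one of them. By maximality of $\mathcal N$, every $A$ with $\sigma(A)\ge\delta$ has $g_A>0$ at one of them. ∎

## 2 Existence of finite strong solutions

**Theorem 1.** *Let $X$ have type $p>1$ and $X^*$ type $q>1$, and put $\gamma=(2-1/p-1/q)^{-1}$. There is a constant $C$, depending only on $p$, $q$ and the type constants, such that*

$$k_X(\varepsilon,\delta),\ w_X(\varepsilon,\delta)\le\delta^{-C\varepsilon^{-\gamma}}.$$

*In Hilbert space, $\gamma=1$ and $C$ is absolute.*

*Proof.* We show that

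$$8\alpha_X(n)\alpha_{X^*}(n)\le\varepsilon\quad\Longrightarrow\quad h_X(\varepsilon,\delta)\ge2^{-12}\varepsilon^3\delta^{2n}.\tag{3}$$

The hypothesis of (3) holds with $n=O(\varepsilon^{-\gamma})$, so the theorem then follows from Lemma 4. Fix a $\delta$-configuration.

1) A random complete bipartite subgraph.

Give $(\omega_1,\dots,\omega_n,y_1,\dots,y_n)$ the law $\mu^n\times\sigma^n$, conditioned on the event that $(\omega_j,y_i)\in E$ for all $i,j$. Put

$$Y'=\{y:(\omega_j,y)\in E\ \ \forall j\},\qquad\Omega'=\{\omega:(\omega,y_i)\in E\ \ \forall i\}.$$

Two applications of Jensen's inequality show that the conditioning event has probability

$$\int\sigma(Y')^n\,d\mu^n\ge\Big(\int\mu\{\omega:(\omega,y)\in E\}^n\,d\sigma(y)\Big)^n\ge\delta^{n^2}.$$

Given $\boldsymbol\omega=(\omega_j)$, the $y_i$ are independent with law $\sigma(\cdot\mid Y')$. Given $\mathbf y=(y_i)$, the $\omega_j$ are independent with law $\mu(\cdot\mid\Omega')$. With $a=\varepsilon\delta^n/24$ we have

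$$\Pr\{\sigma(Y')\le a\}\le a^n\delta^{-n^2}\le\varepsilon/24,\qquad\Pr\{\mu(\Omega')\le a\}\le\varepsilon/24.\tag{4}$$

2) The two sampling errors multiply.

Let $m$ be the mean of $\sigma(\cdot\mid Y')$, and put

$$x=\mathbb E[m\mid\mathbf y]\in\operatorname{co}Y,\qquad\bar y=\frac1n\sum_iy_i,\qquad v=\frac1n\sum_jV_{\omega_j}(x),\qquad v_0=\mathbb E[v\mid\mathbf y].$$

We claim that

$$\mathbb E\langle V_{\omega_1}(x),m-x\rangle=\mathbb E\langle v,m-x\rangle=\mathbb E\langle v-v_0,m-x\rangle=\mathbb E\langle v-v_0,m-\bar y\rangle.$$

The first equality is symmetry in the $\omega_j$. The second uses $\mathbb E[m-x\mid\mathbf y]=0$. The third uses $\mathbb E[v-v_0\mid\mathbf y]=0$ and the fact that $x-\bar y$ depends only on $\mathbf y$.

Apply Lemma 2(i) to $v-v_0$ conditionally on $\mathbf y$, and to $\bar y-m$ conditionally on $\boldsymbol\omega$. The Cauchy–Schwarz inequality gives

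$$\mathbb E\langle V_{\omega_1}(x),m-x\rangle\ge-4\alpha_X(n)\alpha_{X^*}(n)\ge-\varepsilon/2.\tag{5}$$

3) Return to the original measures.

Put

$$\xi=\frac1{\sigma(Y')}\int_{Y'}\big(\langle V_{\omega_1}(x),y-x\rangle+\varepsilon\big)_+\,d\sigma(y).$$

Then $0\le\xi\le3$, and $\mathbb E\xi\ge\varepsilon/2$ by (5). By (4), the event $\{\sigma(Y')>a,\ \mu(\Omega')>a\}$ contributes at least $\varepsilon/4$ to $\mathbb E\xi$. On this event,

$$\xi\le\frac1a\int1_E(\omega_1,y)\big(\langle V_{\omega_1}(x),y-x\rangle+\varepsilon\big)_+\,d\sigma(y).$$

For each $\mathbf y$ with $\mu(\Omega')>a$, the conditional law of $\omega_1$ is at most $\mu/a$. Hence $\varepsilon/4\le a^{-2}\sup H$, which proves (3). ∎

**Remark 1.** Step 1 is a form of dependent random choice (see Fox and Sudakov (2011)). The bounds of Adiprasito et al. and of Ivanov rest on Maurey's approximation of a mean by a sample mean, with error of order $\alpha_X(n)$. The gain here is that (5) contains the product of two such errors.

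**Theorem 2.** *Let $X=L^p(\tau)$ for a measure $\tau$ and $1<p<\infty$. Then, with $C$ depending only on $p$,*

$$\log k_X(\varepsilon,\delta),\ \log w_X(\varepsilon,\delta)\le\frac C\varepsilon\,\log\frac1\delta\,\log\frac1{\varepsilon\delta}.$$

*Proof.* Let $p'$ be the conjugate exponent. Put $\theta=\varepsilon/32$, let $T\ge1$ be minimal with $4T^{1-p}+4T^{1-p'}\le\theta\delta$, and put

$$T_1=T^{\max(p,p')-1},\qquad m=\frac{\theta\delta}{4T_1^2},\qquad\kappa=\frac{\log(1+\theta)}{\log(1/m)}.$$

Then $1/\kappa\le C\varepsilon^{-1}\log(1/\varepsilon\delta)$. Since $X$ and $X^*$ have types greater than 1, by Lemma 4 it suffices to prove $h_X(\varepsilon,\delta)\ge\frac\varepsilon2\delta^{1+1/\kappa}$. Fix a $\delta$-configuration.

1) A regular rectangle.

A rectangle is a set $R=\Omega'\times Y'$. Write $|R|$ for its measure and $e(R)=|R\cap E|/|R|$. Among rectangles of positive measure choose $R$ maximizing $e(R)|R|^\kappa$. Then $e(R)\ge\delta$ and $|R|\ge\delta^{1/\kappa}$.

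From now on, probabilities and expectations are conditioned on $R$, so $\omega$ and $y$ remain independent. Put $f=1_E/e(R)-1$. Then $\mathbb Ef=0$ and $|f|\le1/\delta$. A subrectangle $R'$ with $\Pr(R')\ge m$ has $e(R')\le m^{-\kappa}e(R)=(1+\theta)e(R)$. Consequently every subrectangle satisfies

$$\mathbb E[f1_{R'}]\le\theta\Pr(R')+m/\delta.\tag{6}$$

2) Truncation.

Put $x=\mathbb Ey$, $a=(y-x)/2$ and $b=V_\omega(x)$. Then $\|a\|_p\le1$, $\|b\|_{p'}\le1$ and $\mathbb E\langle b,a\rangle=0$.

Let $\rho=(\mathbb E|a|^p+\mathbb E|b|^{p'})/2$. On $\{\rho>0\}$ replace $\tau,a,b$ by $\rho\tau$, $a\rho^{-1/p}$, $b\rho^{-1/p'}$. Norms and pairings are unchanged. Now $\tau$ has mass at most 1, and $\mathbb E|a|^p,\mathbb E|b|^{p'}\le2$ pointwise.

Put $\tilde a=a1_{\{|a|\le T\}}$ and $\tilde b=b1_{\{|b|\le T\}}$. By independence, $\mathbb E|ab-\tilde a\tilde b|\le4T^{1-p}+4T^{1-p'}$ pointwise. Therefore

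$$\big|\mathbb E\big[f(\langle b,a\rangle-\langle\tilde b,\tilde a\rangle)\big]\big|\le\theta.\tag{7}$$

3) The gap in Young's inequality is a mixture of rectangles.

Let $J(s)=|s|^{p-1}\operatorname{sign}s$. For real $\xi,\zeta$, the number $|\xi|^p/p+|\zeta|^{p'}/p'-\xi\ze$ is the area of

$$\{(s,t):s<\xi,\ \zeta<t<J(s)\}\cup\{(s,t):s>\xi,\ J(s)<t<\zeta\}.$$

If $|\xi|,|\zeta|\le T$, this set lies in $[-T_1,T_1]^2$. Take $\xi=\tilde a$ and $\zeta=\tilde b$ at a fixed point of the measure space. For fixed $(s,t)$, the pairs $(\omega,y)$ for which $(s,t)$ belongs to this set form a rectangle.

Put $g_1=\|\tilde a\|_p^p/p$, $g_2=\|\tilde b\|_{p'}^{p'}/p'$ and $G=g_1+g_2-\langle\tilde b,\tilde a\rangle\le2$. Integrating (6) over $s,t$ and $\tau$ gives

$$\mathbb E[fG]\le\theta\,\mathbb EG+4T_1^2m/\delta\le3\theta.$$

Each $g_i$ takes values in $[0,1]$ and depends on only one of $y,\omega$. Applying (6) to the rectangles $\{g_i<t\}$, $0<t<1$, gives $-\mathbb E[fg_i]=\mathbb E[f(1-g_i)]\le2\theta$. Thus $\mathbb E[f\langle\tilde b,\tilde a\rangle]\ge-7\theta$, and $\mathbb E[f\langle b,a\rangle]\ge-8\theta$ by (7). Finally,

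$$H(x)\ge|R|\,e(R)\,\mathbb E\big[(1+f)(2\langle b,a\rangle+\varepsilon)\big]\ge\delta^{1+1/\kappa}(\varepsilon-16\theta)=\tfrac\varepsilon2\delta^{1+1/\kappa}.\qquad∎$$

**Remark 2.** Step 1 is a density increment argument. Related arguments give the square-root bounds for the log-rank problem of Lovett (2016) and of Sudakov and Tomon (2023).

**Theorem 3.** *There is an absolute constant $C$ such that, for every normed space $X$ of dimension $d$,*

$$k_X(\varepsilon,\delta),\ w_X(\varepsilon,\delta)\le\Big(\frac d{\varepsilon\delta}\Big)^{C\sqrt d}.$$

*Proof.* By Lemma 4 with $T=\sqrt d$ and $s=1/2$, it suffices to prove $h_X(\varepsilon,\delta)\ge(\varepsilon\delta/d)^{C\sqrt d}$. Fix a $\delta$-configuration and put

$$\eta=\varepsilon/4,\qquad t=d\eta^{-1}\log(3/\eta),\qquad\rho=\eta/(8t),\qquad n=\lceil\sqrt d\,\rceil.$$

Choose an $\eta$-net $N$ and a $\rho$-net $N'$ in $\operatorname{co}Y$, with $|N|\le(3/\eta)^d$ and $|N'|\le(3/\rho)^d$.

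1) Smoothing.

Let $p(x)=(p_z(x))_{z\in N}$ be the probability vector proportional to $(e^{-t\|x-z\|})_{z\in N}$. Its entropy is at most $\log|N|$, so

$$\sum_zp_z(x)\|x-z\|\le\eta+t^{-1}\log|N|\le2\eta.$$

Also $\|p(x)-p(x')\|_1\le2t\|x-x'\|$. Define

$$\psi_\omega(x,y)=\sum_zp_z(x)\langle V_\omega(z),y-z\rangle.$$

This function is affine in $y$ and $4t$-Lipschitz in $x$, and $\psi_\omega(x,x)\ge-2\eta$.

2) Ky Fan's inequality on small simplices.

For $\mathbf y\in Y^n$, discretize the barycentric weights in the $\ell_1$ norm and round to $N'$. This gives a set $\Lambda(\mathbf y)\subset N'$ of size at most $\ell=(3/\rho)^n$ that comes within $2\rho$ of every point of $\operatorname{co}\mathbf y$. By Lemma 3 on $\operatorname{co}\mathbf y$, for each $\omega$ there is $x\in\Lambda(\mathbf y)$ such that

$$\psi_\omega(x,y_i)\ge-3\eta,\qquad i=1,\dots,n.\tag{8}$$

3) Counting.

Put $E_\omega=\{y:(\omega,y)\in E\}$, and for $x\in N'$ put

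$$A_\omega(x)=\{y\in E_\omega:\psi_\omega(x,y)\ge-3\eta\},\qquad\nu(x)=\sigma^n\{\mathbf y:x\in\Lambda(\mathbf y)\}.$$

Then $\sum_x\nu(x)\le\ell$. The set of $\omega$ with $\sigma(E_\omega)\ge\delta/2$ has measure at least $\delta/2$. For such $\omega$, applying (8) to all $\mathbf y\in E_\omega^n$ gives

$$(\delta/2)^n\le\sum_{x\in N'}\min\{\nu(x),\ \sigma(A_\omega(x))^n\}.$$

Let $b=(\delta/2)(2|N'|)^{-1/n}$. The terms with $\sigma(A_\omega(x))<b$ contribute at most $(\delta/2)^n/2$. Hence $\sum_x\nu(x)\sigma(A_\omega(x))\ge b(\delta/2)^n/2$. Averaging over $\omega$, we find $x\in N'$ with

$$\int\sigma(A_\omega(x))\,d\mu\ge\frac{b(\delta/2)^{n+1}}{2\ell}.$$

On $A_\omega(x)$ we have $\psi_\omega(x,y)+\varepsilon\ge\eta$. By convexity of the positive part,

$$\sum_zp_z(x)H(z)\ge\frac{\eta\,b\,(\delta/2)^{n+1}}{2\ell}.$$

Since $b\ge(\delta/4)(\rho/3)^{\sqrt d}$ and $1/\rho$ is bounded by a fixed power of $d/\varepsilon$, the required bound follows. ∎

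**Remark 3.** For exact weak nets, which must meet $W$, the upper bounds known to us have exponents linear in $d$ (Alon, Bárány, Füredi and Kleitman (1992); Rubin (2021)). Matoušek (2002) proved the lower bound $e^{c\sqrt d}$ for a fixed $\delta$. Theorem 3 reaches this order, up to a logarithm in the exponent, for fixed $\delta$ and any accuracy $\varepsilon$ equal to an inverse power of $d$. It does not cover $\varepsilon=0$.

## 3 Sharpness of the bounds

The problems in this section are vector variational inequalities with finitely many criteria. They are continuous in $(x,u)$ and affine in $u$.

**Theorem 4.** (i) *For the Euclidean space $X=\ell_2^d$,*

$$k_X\Big(\frac1{16\sqrt d},\frac1{22}\Big),\ w_X\Big(\frac1{16\sqrt d},\frac1{22}\Big)\ge\frac{e^{\sqrt d/4}}{22}.$$

(ii) *There is an absolute constant $c>0$ such that, for every infinite-dimensional $X$ and all $\varepsilon,\delta\le c$,*

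$$k_X(\varepsilon,\delta),\ w_X(\varepsilon,\delta)\ge\delta^{-c/\varepsilon}.$$

(iii) *If $X$ is not B-convex, then $k_X(1/20,1/4)=w_X(1/20,1/4)=\infty$.*

*Proof.* 1) A common criterion.

Suppose that an admissible problem and a finitely supported probability measure $\sigma$ on $K$ satisfy

$$(\mu\times\sigma)\{(\omega,y):\max_{x\in Q}\varphi_\omega(x,y)<-\varepsilon\}>\delta\tag{9}$$

for all $Q\subset K$ with $|Q|\le k$. Averaging over $y$ gives $k_X(\varepsilon,\delta)>k$.

Also $w_X(\varepsilon/2,\delta)>k$. Indeed, take an approximate weak net of at most $k$ points with accuracy $\varepsilon/2$, and replace its points by nearest points of $K$. The resulting set $Q$ is within $\varepsilon$ of every convex $W\subset K$ with $\sigma(W)\ge\delta$. For some $\omega$, the points $y\in\operatorname{supp}\sigma$ in (9) have measure greater than $\delta$. By Definition 1, their convex hull is at distance more than $\varepsilon$ from $Q$, a contradiction.

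2) The Euclidean example.

Let $d=jb$ with positive integers $j,b$, and let $K$ be the unit ball of $\ell_2^d$, whose norm we write as $|\cdot|$. Let $\omega$ and $y$ be independent and uniform on $\{\pm d^{-1/2}\}^d$. Put

$$\varphi_\omega(x,u)=\tfrac12\langle x-\omega,u-x\rangle,\quad\text{so that}\quad2\varphi_\omega(x,y)=\langle x,y+\omega\rangle-|x|^2-\langle\omega,y\rangle.$$

By the Paley–Zygmund inequality, a sum of $b$ random signs is at least $\sqrt b/2$ with probability at least $3/32>1/11$. Splitting the coordinates into $j$ blocks gives

$$\Pr\{\langle\omega,y\rangle\ge1/(2\sqrt b)\}>11^{-j}.$$

For fixed $x$ we have $\mathbb Ee^{d\langle x,y+\omega\rangle}\le e^{d|x|^2}$. Hence

$$\Pr\{\langle x,y+\omega\rangle-|x|^2\ge1/(4\sqrt b)\}\le e^{-j\sqrt b/4}.$$

So (9) holds with

$$\varepsilon=\frac1{8\sqrt b},\qquad\delta=\frac{11^{-j}}2,\qquad k=\frac{11^{-j}}2\,e^{j\sqrt b/4}.$$

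Taking $j=1$ proves (i).

If $X$ is infinite-dimensional, Dvoretzky's theorem (Diestel, Jarchow and Tonge (1995), Chapter 19) gives a $d$-dimensional subspace with a Euclidean norm satisfying $|u|\le\|u\|\le2|u|$. On its Euclidean ball of radius $1/2$, the functions $\frac12\varphi_\omega(2x,2u)$ are admissible and satisfy (9) with $\varepsilon$ halved. For given small $\varepsilon,\delta$ choose

$$b=\lfloor(32\varepsilon)^{-2}\rfloor,\qquad j=\lfloor\log(1/2\delta)/\log11\rfloor.$$

Then $\log k\ge j(\sqrt b/4-\log22)\ge c\,\varepsilon^{-1}\log(1/\delta)$, which proves (ii).

3) The $\ell_1$ example.

Let $e_1,\dots,e_d$ be as in Lemma 1 and $K=\operatorname{co}\{e_i\}$, with barycentric coordinates $x_i$. Let $\omega$ be uniform on $\{0,1\}^d$ and $\lambda=d^{-1/2}$. Put

$$v_i(\omega,x)=\max\{\omega_i,\min\{1,x_i/\lambda\}\},\qquad\varphi_\omega(x,u)=\tfrac12\sum_iv_i(\omega,x)(u_i-x_i).$$

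This problem is admissible. For fixed $x$,

$$\sum_iv_ix_i\ge\sum_{x_i\ge\lambda}x_i+\sum_{x_i<\lambda}\omega_ix_i.$$

The right side has mean at least $1/2$ and variance at most $\lambda/4$. It is therefore less than $1/4$ with probability at most $4\lambda$.

Let $y=e_a$, with $a$ uniform and independent of $\omega$. Then $\Pr\{x_a\ge\lambda/20\}\le20\lambda$ and $\Pr\{\omega_a=0\}=1/2$. So with probability at least $1/2-24\lambda|Q|$, every $x\in Q$ satisfies

$$\varphi_\omega(x,y)<\tfrac12\big(\tfrac1{20}-\tfrac14\big)=-\tfrac1{10}.$$

Thus (9) holds with $\varepsilon=1/10$ and $\delta=1/4$ whenever $k<\sqrt d/96$. Since $d$ is arbitrary, (iii) follows. ∎

Combining Theorem 4 with Lemma 1 and Theorems 1 and 2 gives the following.

**Corollary 1.** *For a Banach space $X$, the following are equivalent:*

(i) *$X$ is B-convex;*

(ii) *$k_X(\varepsilon,\delta)<\infty$ for all $\varepsilon,\delta$;*

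(iii) *$w_X(\varepsilon,\delta)<\infty$ for all $\varepsilon,\delta$.*

**Corollary 2.** *There are absolute constants $c,C>0$ such that, in every infinite-dimensional Hilbert space and for all $\varepsilon,\delta\le c$,*

$$\delta^{-c/\varepsilon}\le k_X(\varepsilon,\delta),\ w_X(\varepsilon,\delta)\le\delta^{-C/\varepsilon}.$$

*In infinite-dimensional $L^p$, $1<p<\infty$, the same holds with $C_p\log(1/\varepsilon\delta)$ in place of $C$.*

**Remark 4.** The operators $x\mapsto(x-\omega)/2$ in step 2 are affine and strongly monotone, so these properties do not improve the Hilbert space bound. The example also shows that neither $\varepsilon$ nor $\delta$ can be taken to be zero in a dimension-free theorem. We do not claim that the exponent $\gamma$ of Theorem 1 is optimal in general; Theorem 2 improves it in $L^p$ for $p\ne2$ and fixed $\delta$.

## 4 Multivalued vector equilibrium problems

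In this section $X$ is B-convex, $K\subset U$ is nonempty, compact and convex, and $\mu$ is a Borel probability measure on $B$. We put $k=k_X(\varepsilon,\delta)$, so the bounds of Section 2 apply to $k$.

**Theorem 5.** *Let $D$ be a set, and let $T:K\rightrightarrows D$ and $F:K\times D\rightrightarrows Z$ have nonempty values. Put $f_\omega(x,y)=\inf\{\langle\omega,z\rangle:z\in F(x,y)\}$. Assume that*

(i) *$F(x,y)\subset P$ for all $x\in K$ and $y\in T(x)$;*

(ii) *for all $\omega\in B$ and $y\in T(K)$, $f_\omega(\cdot,y)$ is real-valued, quasi-convex and 1-Lipschitz.*

*Then there are $y_1,\dots,y_k\in T(K)$ such that*

$$\mu\{\omega:\max_jf_\omega(x,y_j)<-\varepsilon\}\le\delta\quad\forall x\in K.$$

*Proof.* Choose $y(x)\in T(x)$ for each $x$, and put $\varphi_\omega(x,u)=f_\omega(u,y(x))$. This function is weak* upper semi-continuous in $\omega$, hence measurable. By (i) and (ii) the problem is admissible. Let $\{x_1,\dots,x_k\}$ be an $(\varepsilon,\delta)$-strong solution, and take $y_j=y(x_j)$. ∎

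**Remark 5.** Theorem 5 is the counterpart of Theorem 2 of Fu (2000). Quasi-convexity in (ii) holds if $F(\cdot,y)$ is properly quasi-convex in Fu's sense. It also holds if $F(\cdot,y)$ is $P$-convex, that is, $tF(x,y)+(1-t)F(x',y)\subset F(tx+(1-t)x',y)+P$ for $t\in[0,1]$. No continuity or convexity is required of $T$.

**Corollary 3.** *Let $A:K\rightrightarrows D$ have nonempty values and let $f:K\times D\times K\to Z$. Assume that, for all $x\in K$ and $y\in A(x)$,*

(i) *$f(x,y,x)\ge0$;*

(ii) *$\langle\omega,f(x,y,\cdot)\rangle$ is quasi-convex and 1-Lipschitz for every $\omega\in B$.*

*Then there are $x_j\in K$ and $y_j\in A(x_j)$, $1\le j\le k$, such that*

$$\mu\{\omega:\max_j\langle\omega,f(x_j,y_j,u)\rangle<-\varepsilon\}\le\delta\quad\forall u\in K.$$

*Proof.* Apply Theorem 5 with $K\times D$ in place of $D$, $T(x)=\{x\}\times A(x)$ and $F(u,(x,y))=\{f(x,y,u)\}$. ∎

**Remark 6.** Corollary 3 corresponds to Fu's generalized problem with the constant constraint map $S(x)=K$; moving constraints are not treated here. Taking $f(x,y,u)=\varphi(u,y)-c$ with $c\in Z$ gives the corresponding $k$-point form of the vector Walras excess demand theorem.
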